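# On the Complexity of Recognizing Two-Layered Perceptron Regions in Fixed Dimension and with Few Convex Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal{LP}_2$ be the class of regions of $\mathbb R^n$ classified exactly by a perceptron with one hidden layer of threshold units. Mayoraz proved that recognizing $\mathcal{LP}_2$ is NP-hard, and that the variant with prescribed hidden units is co-NP-complete. His instances have unbounded dimension and an unbounded number of convex pieces. We prove lower bounds when either quantity is fixed.

For every fixed $n\ge3$ and $\varepsilon>0$, no deterministic multitape Turing machine recognizes $\mathcal{LP}_2$ in $\mathbb R^n$ in time $O(N^{n-1-\varepsilon})$, where $N$ is the input length. No complexity assumption is needed. In unbounded dimension, the problem is PSPACE-hard for unions of three disjoint convex polytopes. Both results use regions with lower-dimensional features. The variant with prescribed hidden units is co-NP-complete for two disjoint full-dimensional polytopes, which answers Mayoraz's question on monotonic inputs.

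## 1 Introduction

Two hidden layers of threshold units can classify any polyhedral region, but one hidden layer often cannot. Geometric conditions for membership in $\mathcal{LP}_2$, the class for which one suffices, were studied in [ZAW92, Gib96, SGM98]. Brightwell, Kenyon and Paugam-Moisy [BKP96] found a non-local obstruction in the plane, the critical cycle.

The computational question is due to Mayoraz [May96, May98]. By Theorem 4 of [May96], recognizing $\mathcal{LP}_2$ is NP-hard, and the problem is co-NP-complete if the hidden units must be half-spaces of the input. We know of no stronger published lower bound. His reduction starts from tautology testing, and he attributes the hardness to the cost of complementing a disjunctive normal form (DNF). That cost is polynomial when the dimension or the number of terms is fixed.

We show that both situations remain hard. In each fixed dimension $n\ge3$, the problem is beyond time $O(N^{n-1-\varepsilon})$ on deterministic multitape Turing machines, unconditionally (Theorem 7). For comparison, $N$ hyperplanes form $O(N^n)$ cells. With three terms and unbounded dimension, the problem is PSPACE-hard (Theorem 9). With two terms, the variant with prescribed units is already co-NP-complete (Theorem 10). The first two theorems concern exact classification and say nothing about classification almost everywhere.

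Deriving polynomial lower bounds from games and the time hierarchy goes back to Adachi, Iwata and Kasai [AIK84]; see [BM26] for a recent bound of this kind. Our obstructions extend the cyclic inequalities between weights used in [BKP96]. Our networks are built by gluing local solutions with continuous corrections, in the spirit of [Gib96].

## 2 Formalization of the restricted problems

We write $[\,\cdot\,]$ for the indicator of a condition. A *network* is a function

$$F(x)=\gamma_0+\sum_{i=1}^m\gamma_i\,[x\in H_i],\qquad H_i=\{x\mid a_i\cdot x\ge b_i\},\quad a_i\neq0. \tag{1}$$

**Definition 2.1** A region $V\subset\mathbb R^n$ is in $\mathcal{LP}_2$ if some network is positive on $V$ and negative elsewhere.

A network takes finitely many values, so this agrees with the definition in [May96]. The class is closed under complement. It is also closed under intersection with a polyhedron: subtract a large number for each violated inequality.

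An input consists of a set $\mathcal H$ of rational open or closed half-spaces, the *basis*, and an expression of $V$ as a union of *terms*, each an intersection of members of $\mathcal H$. The two problems of [May96] that concern us are the following.

**$\mathcal{LP}_2$-RECOGNITION:** decide whether $V\in\mathcal{LP}_2$.

**$\overline{\mathcal{LP}}_2$-RECOGNITION:** decide whether a constant plus a linear combination of indicators of members of $\mathcal H$ is positive on $V$ and negative elsewhere.

A *flat* is a nonempty affine subspace. A *polytope* is a nonempty compact convex polyhedron of any dimension, given by inequalities. Its *faces* are nonempty and include the polytope itself.

**Definition 2.2** A flat $E$ is *carried* by a polytope $P$ if $E=\operatorname{aff}(E\cap P)$. A family of polytopes is *skew* if no flat is carried by two of them.

Points are flats, so skew polytopes are disjoint.

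## 3 From geometry to weighted flags

For a network (1) and a flat $E$, put

$$g_E(u)=\sum_{i:\;E\subset\partial H_i}\gamma_i\left([a_i\cdot u\ge0]-\tfrac12\right).$$

For flats $E\subset E'$, call a vector $d$ parallel to $E'$ *generic* if $a_i\cdot d\ne0$ whenever $\partial H_i$ contains $E$ but not $E'$.

**Lemma 1** *(a) For every point $x$ there is a number $\bar F(x)$ such that $F(x+\varepsilon u)=\bar F(x)+g_{\{x\}}(u)$ for each $u$ and all small $\varepsilon>0$.*

*(b) For $E\subset E'$ and generic $d$ there is a number $\sigma$ such that $g_E(\pm d+\delta u)=\pm\sigma+g_{E'}(u)$ for each $u$ and all small $\delta>0$.*

**Proof:** In (a), the hyperplanes missing $x$ contribute a constant. In (b), those containing $E'$ are parallel to $d$, and each other one containing $E$ contributes $\pm\frac12\gamma_i\operatorname{sign}(a_i\cdot d)$. ∎

Lemma 1 provides all our obstructions. The next two lemmas provide the networks.

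For a flat $E\ne\mathbb R^n$, let $u(x)$ be $x$ minus its orthogonal projection on $E$. A function is *odd around $E$* if it is constant on $E$ and equals $\varphi(u(x)/\|u(x)\|)$ off $E$, for a continuous odd function $\varphi$ on the unit sphere of $E^\perp$.

**Lemma 2** *On a box, continuous functions and functions odd around a flat are uniform limits of networks.*

**Proof:** By the Stone–Weierstrass theorem, the exponentials $e^{a\cdot x}$ span a dense set of continuous functions. Each is a uniform limit of staircase functions of $a\cdot x$.

The indicator of a hyperplane is a network. Take $M$ hyperplanes through $E$ with normals in general position in $E^\perp$. The average of their indicators is within $n/M$ of the indicator of $E$.

It remains to approximate $\varphi$ by combinations of the functions $\operatorname{sign}(a\cdot u)$, $a\in E^\perp$, which vanish on $E$. This is trivial in codimension one. Otherwise, $\varphi$ is a uniform limit of finite sums of spherical harmonics $h$ of odd degree. By the Funk–Hecke formula, each such $h$ satisfies

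$$\int\operatorname{sign}(a\cdot u)\,h(a)\,da=\lambda h(u)\quad\text{with }\lambda\ne0$$

(see [Gro96, §3.4] or [Rub99]). Cut the sphere into pieces of diameter at most $\varepsilon$, and freeze the argument $a$ of the sign on each piece. Errors come only from the pieces meeting $u^\perp$, whose total measure is $O(\varepsilon)$ uniformly in $u$. ∎

Let $\mathcal A$ be a finite set of hyperplanes. Its *cells* are the relatively open sets, of all dimensions, into which it cuts $\mathbb R^n$. Its flats are their affine hulls. A *chain* is a sequence of cells $C_0,\dots,C_r$ in which each lies in the closure of the next and has dimension one less. A *flag* is a chain starting at a vertex.

If $E\subset E'$ are flats of $\mathcal A$ of consecutive dimensions, a *step* from $E$ is a choice of one of the two open halves of $E'\setminus E$. Two consecutive cells of a chain determine a step.

**Definition 3.1** A *weighting* assigns a number $c(v)$ to each vertex, $T(E)$ to each flat and $w$ to each step, opposite steps having opposite weights. The *value* of a flag is

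$$c(C_0)+\sum_{i=1}^r w(C_{i-1},C_i)+T(\operatorname{aff}C_r). \tag{2}$$

**Lemma 3** *Let $V$ and a box $B\supset V$ be unions of cells of $\mathcal A$. Suppose that a weighting gives positive values to the flags ending in $V$ and negative values to all others. Then $V\in\mathcal{LP}_2$.*

**Proof:** Let $\mathcal A_E$ consist of the hyperplanes containing the flat $E$. Consider the chains of $\mathcal A_E$ from $E$ to the cell containing $x$, valued by (2) without its first term. Let $J_E(x)$ be the convex hull of their values.

Put $f_{\mathbb R^n}=T(\mathbb R^n)$. By decreasing dimension of $E$, we construct functions $f_E$, odd around $E$, such that

$$\Phi_E(x):=\sum_{E'\supset E}f_{E'}(x)\in J_E(x)\quad\text{for all }x. \tag{3}$$

Place the origin in $E$, and choose the value of $f_E$ on $E$ so that $\Phi_E=T(E)$ there. It remains to obtain (3) on the unit sphere of $E^\perp$.

Let $u_0$ be a point of this sphere, $C$ its cell in $\mathcal A_E$, and $E_1=\operatorname{aff}C$. A flat $E'\supset E$ of $\mathcal A$ either contains $E_1$ or misses $\pm u_0$. Hence

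$$\sum_{E'\supsetneq E}f_{E'}=\Phi_{E_1}+\rho,$$

where $\rho$ is continuous and odd near $\pm u_0$. Choose a chain from $E$ to $C$, and let $a$ be the sum of its step weights. The opposite chain has sum $-a$.

Near $\pm u_0$, take $\varphi=\pm a-\rho$. This choice is odd and makes the sum in (3) equal to $\pm a+\Phi_{E_1}$. The cells of $\mathcal A_{E_1}$ correspond, with the same flats and steps, to the cells of $\mathcal A_E$ whose closures contain $C$, and likewise for $-C$. Concatenating chains therefore gives $\pm a+J_{E_1}(u)\subset J_E(u)$ near $\pm u_0$.

So (3) is solvable near every antipodal pair. Since $J_E(u)$ is convex, an even partition of unity combines the local choices into a solution.

The same argument applies on $B$, without the parity constraint. Let $x_0\in B$, let $E_1$ be the flat of its cell, and choose a flag ending at that cell, which exists because the cell is bounded. Let $a$ be the value of the flag without the term $T$. Near $x_0$ we have $\sum_Ef_E=\Phi_{E_1}+\rho$ with $\rho$ continuous. A partition of unity combines the functions $a-\rho$ into a continuous function $\theta$ on $B$.

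At every $x\in B$, the number $\theta(x)+\sum_Ef_E(x)$ is now a convex combination of values of flags ending at the cell of $x$. It has the required sign and is bounded away from zero. Apply Lemma 2 and intersect with $B$. ∎

For skew families, these lemmas give an exact criterion.

**Definition 3.2** The *face digraph* of polytopes $P_1,\dots,P_k$ has their faces as vertices. There is an *inner arc* from each face to each of its proper faces. If $G$ is a face of $P_i$ and $\operatorname{aff}G$ meets $P_j$, $j\ne i$, there is a *cross arc* from $G$ to the smallest face of $P_j$ containing $P_j\cap\operatorname{aff}G$.

**Proposition 4** *The union $V$ of a skew family is in $\mathcal{LP}_2$ if and only if its face digraph is acyclic.*

**Proof:** Let $F$ classify $V$, and put $m(G)=\max_u g_{\operatorname{aff}G}(u)$. By Lemma 1(b), $m$ does not decrease along inner arcs.

Consider a cross arc from $G$ to a face $G'$ of $P_j$. Put $E=\operatorname{aff}G$ and choose $x\in E$ in the relative interior of $G'$. Since $E$ is not carried by $P_j$, some generic vector $d$ for $\{x\}\subset E$ is not parallel to $\operatorname{aff}(E\cap P_j)$. Neither $d$ nor $-d$ is in the closed tangent cone of $P_j$ at $x$. Thus both points $x+\varepsilon(\pm d+\delta u)$ are outside $V$ for small $\delta$ and $\varepsilon$. Averaging in Lemma 1 gives $\bar F(x)+m(G)<0$.

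Averaging instead over two points $x\pm\varepsilon d'$ of $G'$ gives $\bar F(x)+g_{\operatorname{aff}G'}(0)>0$. Hence $m(G)<m(G')$. Every cycle would contain a cross arc, so there is none.

Conversely, number the faces $1,2,\dots$ so that the number $\nu$ increases along arcs. Let $\mathcal A$ contain the hyperplanes defining the polytopes and a surrounding box. For a face $G$ of $P_i$, let $K_G$ be the tangent cone of $P_i$ at a relative interior point of $G$. Define a weighting $\beta_G$ whose only nonzero weights are these:

- $c(v)=-1$ for vertices $v\in G$;
- $T(E)=1$ for flats $E\subset\operatorname{aff}G$ carried by $P_i$;
- a step from such a flat that leaves $\operatorname{aff}G$ has weight $1$ if its direction is in $K_G$, and $-1$ if it is in $-K_G$.

This is well defined because $K_G\cap-K_G$ is the direction space of $\operatorname{aff}G$. A flag collects at most one weight of the last two kinds. Consequently $\beta_G\le0$ on flags starting in $P_i$, with equality on those that stay in $P_i$.

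Use the weighting $\sum_G4^{\nu(G)}\beta_G$, and add $1$ to every $c(v)$. Consider a flag starting in $P_j$. If it stays in $P_j$, all its flats are carried by $P_j$, hence by no other polytope. Its value is then $1$.

Otherwise the flag ends outside $V$. Let $C_h$ be its last cell in $P_j$, and let $H$ be the face containing $C_h$ in its relative interior. The next step has direction outside $K_H$, so $\beta_H\le-1$.

If $\beta_G>0$ on this flag, then $\beta_G=1$, the face $G$ belongs to some $P_i\ne P_j$, and a flat of the flag lies in $\operatorname{aff}G$ and is carried by $P_i$. By skewness that flat comes after $\operatorname{aff}C_h$. So $C_h\subset P_j\cap\operatorname{aff}G$, and $G$ has a cross arc to a face containing $H$. Hence $\nu(G)<\nu(H)$, and the total value is negative.

Finally, make $c(v)$ very negative for $v\notin V$. Since $V$ is closed, flags starting there end outside $V$. Lemma 3 applies. ∎

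## 4 Intractability results

### 4.1 Fixed dimension

**Definition 4.1** A *queue game* of length $k\ge2$ has an alphabet $\Sigma=Q\times R$ and a set of *rules* $(\alpha,q,\beta,\beta')\in\Sigma\times Q\times\Sigma\times\Sigma$ with $\beta\ne\beta'$. The $Q$-component of a letter is its *control*. A *position* is a word $\omega\in\Sigma^k$. The rule applies to $\omega$ if $\omega_1=\alpha$ and $\omega_k$ has control $q$. Its *children* are then $\omega_2\cdots\omega_k\beta$ and $\omega_2\cdots\omega_k\beta'$. A *trap* is a nonempty set of positions in which every position has an applicable rule with both children in the set.

The next lemma is the simulation of time by alternating space [CKS81], organized by scales as in [HS66, PF79]. A time and a tape address share a single counter, which preserves the exponent.

**Lemma 5** *Fix $k\ge2$ and a deterministic multitape Turing machine running in time $O(N^k)$. From an input of length $N$ one can compute, in time $N\log^{O(1)}N$, a queue game of length $k$ that has a trap exactly when the input is accepted. The game has $|Q|=O(\log N)$, $|R|=O(N)$ and $O(N\log^2N)$ rules.*

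**Proof:** The tapes are two-way infinite, the heads start at cell $0$, and the input fills cells $0,\dots,N-1$ of the first tape. There is one accepting state, and nothing changes after halting. Choose $2^b=O(N^k)$ at least as large as $N^k$ and the running time.

On a given tape, let $h(\tau)$ be the head position at time $\tau$, and put $h_m(\tau)=\lfloor h(\tau)/2^m\rfloor$. For $0\le m\le b+1$ and multiples $\tau\in[0,2^b]$ of $2^m$, consider the following quantities, each with boundedly many possible values:

- $S(\tau)$, the state (here $m=0$);
- $D(m,\tau)=h_m(\tau)-h_m(\tau-2^m)\in\{-1,0,1\}$, for $\tau>0$;
- $B(m,\tau)=h_m(\tau)\bmod2$;
- $A(m,\tau,e,p)$, the symbol at time $\tau$ in cell $2^m(h_m(\tau)+e)+p$, for $|e|\le5$ and $0\le p<2^m$.

Order them by $\tau$, then by kind as listed, then by $m$. For $\tau>0$, each is determined by boundedly many earlier quantities, as follows.

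1. $S(\tau)$ and $D(0,\tau)$ are determined by $S(\tau-1)$ and the symbols $A(0,\tau-1,0,0)$ of all tapes.
2. For $m>0$, $D(m,\tau)=\lfloor\frac12(B(m-1,\tau-2^m)+D(m-1,\tau-2^{m-1})+D(m-1,\tau))\rfloor$.
3. $B(m,\tau)\equiv B(m,\tau-2^m)+D(m,\tau)\pmod2$.
4. For $|e|\le2$, $A(0,\tau,e,0)$ is determined by the data in 1 and $A(0,\tau-1,e+D(0,\tau),0)$.
5. For $|e|\le2$ and $m>0$, write $p=2^{m-1}p_1+p'$ with $0\le p'<2^{m-1}$. Then $A(m,\tau,e,p)=A(m-1,\tau,2e+p_1-B(m-1,\tau),p')$.
6. For $|e|\ge3$, the cell is farther than $2^{m+1}$ from $h(\tau)$. It is thus unchanged since $\tau'$, the largest multiple of $2^{m+1}$ smaller than $\tau$. The difference $\Delta=h_m(\tau)-h_m(\tau')$ is a sum of one or two values $D(m,\cdot)$. Write $e+\Delta+B(m,\tau')=2e'+p_1$ with $p_1\in\{0,1\}$. Then $|e'|\le4$ and $A(m,\tau,e,p)=A(m+1,\tau',e',2^mp_1+p)$.

An *assertion* says that a quantity has a given value. It is specified by $m$, boundedly many further bits, and the single integer $z=\tau+p<2^{b+2}$, where $p=0$ for the first three kinds.

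Store $z$ in the $R$-components of a position, as $k$ digits of $\lceil(b+2)/k\rceil$ bits, least significant first. Then $N\le|R|=O(N)$. Keep the other data in the control of the last letter, and ignore older controls. A sweep of $k$ moves reads and rewrites $z$. It can test bits, compare with a constant, clear the low $m$ bits, or add a bounded signed multiple of $2^{\max(m-1,0)}$. These operations suffice for 1–6. Moves that need no branching have two children differing in a spare control bit.

The game proceeds in rounds of boundedly many moves, counted by the control. A round first checks that its assertion is well formed. Whenever a check fails, no rule applies.

If $\tau>0$, a choice among several rules guesses values for the earlier quantities, consistent with the asserted value. The round then branches, through the children of its rules, to all the guessed assertions.

If $\tau=0$, the assertion is checked directly. For a tape symbol, compute the address $2^me+p$. An address in $[0,N)$ fits in one digit, so the rules can contain the input as a table. After a successful check, the round writes the *initial assertion*, that $S(2^b)$ is accepting.

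There are $O(|Q|^2|R|)$ rules, and they can be listed with one scan of the input for each pair of controls.

If the input is accepted, the positions reached from the initial assertion by correct guesses form a trap. Conversely, let $Z$ be a trap. By induction on the order of the quantities, every position of $Z$ that starts a round holds a true assertion. Any infinite play inside $Z$ reaches the start of a round, descends to $\tau=0$, and then reaches the initial assertion. That assertion is therefore true. ∎

**Lemma 6** *Fix $n\ge3$. Let a queue game of length $n-1$ have $r$ rules, and put $M=r+|Q||\Sigma|$. In time $M\log^{O(1)}M$ one can describe an open region $V\subset\mathbb R^n$ which is in $\mathcal{LP}_2$ exactly when the game has no trap.*

**Proof:** We construct the complement $U$ of $V$, a compact union of small planar figures.

*Construction.* Index the coordinates modulo $n$, and identify the letters with the numbers $-4,-8,\dots,-4|\Sigma|$. For a position $\omega$, the *main line* $L(\omega,j)$ has $x_j$ free and $x_{j+i}=\omega_i$ for $1\le i<n$.

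A *base plane of phase $j$* has $(\xi,\eta)=(x_j,x_{j+1})$ free and letters as its other coordinates. We draw $\xi$ horizontally. The line $L(\omega,j)$ lies in exactly two base planes. It is horizontal in one of phase $j$ and vertical in one of phase $j-1$. Any other line lies in at most one base plane.

Give each pair of a phase $j$ and a rule $(\alpha,q,\beta,\beta')$ its own number $a\in\{8,16,\dots,8nr\}$, consecutively for pairs with the same $(j,q)$. In every base plane of phase $j$ whose letter $x_{j-1}$ has control $q$, consider the lines

$$L:\eta=\alpha,\qquad X:\eta=a,\qquad X':\eta=a+4,$$
$$Y:\xi=a,\qquad Y':\xi=a+4,\qquad L':\xi=\beta,\qquad L'':\xi=\beta'.$$

Here $L$ is a main line of a position to which the rule applies, and $L',L''$ are main lines of its children. Translate the following figures so that their origins, called *centres*, are at the points indicated.

| Figure | Shape | Centres |
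|---|---|---|
| funnel | $\{\lvert\xi\rvert\le\eta\le1\}\cup(\{0\}\times[-1,0])$ | $L\cap Y$, $X\cap Y'$ |
| bar | $[-1,1]\times\{0\}$ | $X\cap Y$, $X'\cap Y'$ |
| corner | $[0,1]^2\cup(\{0\}\times[-1,0])$ | $X'\cap L'$ |
| cross | $([-1,1]\times\{0\})\cup(\{0\}\times[-1,1])$ | $X'\cap L''$ |

Let $U$ be the union of all figures. Every point of a figure has a positive coordinate, and all its positive coordinates lie in $[a-1,a+5]$. It follows that the figures are pairwise disjoint.

*Size.* The figures with given $(j,q)$ form a set $U_{j,q}$, the product of a planar union of figures and $n-2$ sets of letters. Let $I_{j,q}$ be the union of the corresponding intervals $(a-2,a+6]$, itself an interval. Then

$$V=(-\infty,6]^n\ \cup\ \bigcup_i\{x_i>8nr+6\}\ \cup\ \bigcup_{i,j,q}\big(\{x_i\in I_{j,q}\}\setminus U_{j,q}\big).$$

The complement of a set of letters consists of $O(|\Sigma|)$ intervals. The planar figures lie in disjoint squares of side $2$ centred on $4\mathbb Z^2$. After sorting the centres, describe their complement by the strips between columns, the gaps within columns, and boundedly many pieces in each square. This gives $O(M)$ terms of $O(\log M)$ bits each, within the stated time.

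*Levels.* Call the main lines and the lines $X,X',Y,Y'$ *heavy*, and all other lines of base planes *light*. A *border line* is a light line containing an edge of a figure's triangle or square.

Give each line of a base plane a positive side: above for $X'$, right for vertical main lines, and the side of the figure for border lines. The last choice depends only on the slope, so it is consistent. The other choices are arbitrary.

Let $v\in U$, and consider a half-line from $v$ in a base plane. Suppose that a function takes the value $t-\lambda$ on the half-line near $v$, and the values $s-\lambda$ and $-s-\lambda$ immediately on its positive and negative sides. We call $\lambda$ the *level*. Four types of half-line occur, and the signs are correct for $U$ under the following conditions.

| Type | Part lying in $U$ | Condition |
|---|---|---|
| empty | nothing | $\lambda>\max(t,\lvert s\rvert)$ |
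| bare | the half-line only | $\lvert s\rvert<\lambda<t$ |
| flap | the half-line and its positive side | $-s<\lambda<\min(s,t)$ |
| full | the half-line and both sides | $\lambda<\min(t,-\lvert s\rvert)$ |

Since $\mathcal{LP}_2$ is closed under complement, two statements remain to be proved:

(i) if there is a trap, then $U\notin\mathcal{LP}_2$;

(ii) if there is no trap, then $U\in\mathcal{LP}_2$.

*Proof of (i).* Suppose that $F$ classifies $U$. For a line $\ell$ in a base plane $\Pi$, let $u$ be its positive unit normal in $\Pi$. Define $t(\ell)$ and $s(\ell)$ by

$$g_\ell(0)=g_\Pi(0)+t(\ell),\qquad g_\ell(\pm u)=g_\Pi(0)\pm s(\ell).$$

By Lemma 1, $F$ has the form just described on both halves of $\ell$ at a point $v$. The sum of the two levels is $-2(\bar F(v)+g_\Pi(0))$, which is the same for all lines of $\Pi$ through $v$. Compare this sum for the two heavy lines through each centre. The table gives

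$$2t(L)<t(Y),\qquad t(Y)<t(X),\qquad 2t(X)<t(Y'),\qquad t(Y')<t(X'),$$
$$t(X')-s(X')<2t(L'),\qquad |s(X')|<t(L'').$$

Thus $4t(L)<2t(L')+t(L'')$ and $t(L'')>0$, whence $t(L)<\max(t(L'),t(L''))$. Adding $g_\Pi(0)$ gives

$$g_L(0)<\max\big(g_{L'}(0),g_{L''}(0)\big).$$

This holds for every phase, position and applicable rule. It fails if $L$ maximizes $g_L(0)$ among the main lines of the positions of a trap, and the rule has both children in the trap.

*Proof of (ii).* Every nonempty set of positions contains one having no rule with both children in the set. Remove such positions one at a time, with decreasing ranks $|\Sigma|^{n-1},\dots,1$. Then every rule applicable to $\omega$ has a child of higher rank than $\omega$.

Give the lines of each base plane numbers $t$ and $s$ as follows.

- The line $L(\omega,j)$ has $t=100^{\operatorname{rank}\omega}$. It has $s=0$ where it is horizontal and $s=2$ where it is vertical.
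- With $t_0=t(L)$, the lines $Y,X,Y',X'$ have $t=3t_0,\,4t_0,\,9t_0,\,10t_0$ respectively. The first three have $s=0$.
- If $t(L')>t_0$, put $s(X')=2$. Otherwise $t(L'')\ge100t_0$, and we put $s(X')=10t_0-2$.
- Border lines have $t=s=1$. Other light lines have $t=s=0$.

Choose $\mathcal A$ so that the base planes, heavy lines and border lines are flats, and the figures and a surrounding box are unions of cells. Put $T=0$ on base planes and $T=t$ on their lines. Give weight $s$ to the step from such a line to its positive side in the base plane. All other steps that do not start at a vertex have weight zero.

All other flats of positive dimension receive $T=-\Lambda$, where $\Lambda$ is chosen last and large. Flags whose last cell spans one of them are then negative, as required. Flags starting outside $U$ are handled by a very negative $c(v)$, and the one-cell flag $(v)$ by the choice of $T(\{v\})$.

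It remains to treat the flags that start at a vertex $v\in U$ and stay in a base plane. For each line of a base plane through $v$, we shall choose correct levels $\lambda^+,\lambda^-$ for its two halves, with a sum $\mu$ common to all these lines. The weights $c(v)=-\mu/2$ and $\pm(\lambda^--\lambda^+)/2$ on the first steps then produce these levels. Say that a line *accepts* $\mu$ if it has correct levels with sum $\mu$.

Let $\Pi$ be the plane of the figure containing $v$. A second base plane through $v$ must have the positive coordinate of $v$ among its free coordinates. So there is at most one, it has a different phase, and it meets $\Pi$ in a main line. Its other lines through $v$ have empty halves. They are light, since different phases use different numbers $a$.

The second plane also constrains the levels of that main line. Where it meets a figure as a horizontal line, a main line has only empty halves, and the condition is still $\lambda>t$. As a vertical line it has empty, bare or flap halves, and the second plane adds the condition $\lambda>0$. The intervals of correct levels are then $(t,\infty)$, $(2,t)$ and $(0,2)$.

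Any line with an empty half accepts all large $\mu$. A light line with an empty half accepts every $\mu>2$. A line with one empty and one full half accepts every $\mu$. The only heavy lines of $\Pi$ that meet a figure are the two through its centre. We can now go through the locations of $v$.

1. *An end of a segment, or a vertex of a triangle or square, other than the centre.* Every line has an empty half. Take $\mu$ large.
2. *Inside a triangle or square.* No main line contains $v$, and all halves are full. Take $\mu$ very negative.
3. *Inside an edge of a triangle or square.* The other lines of $\Pi$ accept everything. If the edge is on a main line, that line accepts $(0,4)$; take $\mu=3$. Otherwise $v$ is on no main line, and the line of the edge accepts $\mu=0$.
4. *Inside a bare segment, other than the centre.* Its heavy line accepts $(2s,2t)$, and all other lines accept every $\mu>2$. These ranges meet.
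5. *A centre.* All light lines have an empty half. The two heavy lines accept the following intervals, where $s=s(X')$.

| Centre | Horizontal line | Vertical line |
|---|---|---|
| $L\cap Y$ | $(2t_0,\infty)$ | $(-\infty,3t_0)$ |
| $X\cap Y$ | $(0,8t_0)$ | $(6t_0,\infty)$ |
| $X\cap Y'$ | $(8t_0,\infty)$ | $(-\infty,9t_0)$ |
| $X'\cap Y'$ | $(2s,20t_0)$ | $(18t_0,\infty)$ |
| $X'\cap L'$ | $(10t_0-s,\infty)$ | $(2,t(L')+2)$ |
| $X'\cap L''$ | $(2s,20t_0)$ | $(4,2t(L''))$ |

Either $s=2$ and $t(L')\ge100t_0$, or $s=10t_0-2$ and $t(L'')\ge100t_0$. In both cases the two intervals in each row share a number greater than $2$. Lemma 3 now gives $U\in\mathcal{LP}_2$. ∎

**Theorem 7** *Fix $n\ge3$. Every language decidable by a deterministic multitape Turing machine in time $O(N^{n-1})$ reduces in time $N\log^{O(1)}N$ to $\mathcal{LP}_2$-RECOGNITION for open regions of $\mathbb R^n$. Consequently, for every $\varepsilon>0$, no such machine solves this problem in time $O(N^{n-1-\varepsilon})$ on inputs of length $N$.*

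**Proof:** Apply Lemma 5 with $k=n-1$ to a machine for the complementary language, and then apply Lemma 6.

For the second statement we may assume $\varepsilon<1$. An algorithm with the stated running time would put $\mathrm{DTIME}(N^{n-1})$ inside $\mathrm{DTIME}(N^{n-1-\varepsilon/2})$. This contradicts the time hierarchy theorem [HS66]. ∎

In particular, no algorithm for variable dimension runs in time $f(n)N^{O(1)}$, whatever the function $f$.

### 4.2 Three polytopes

Call a nonempty finite digraph *tricoloured* if its vertices have colours $1,2,3$, the ends of each arc have different colours, every directed cycle contains all three colours, and every vertex has an incoming arc.

**Lemma 8** *Given a list of tricoloured digraphs, it is PSPACE-hard to decide whether they all have infinite walks with a common sequence of colours.*

**Proof:** It is PSPACE-complete to decide whether given deterministic finite automata accept a common word [Koz77]. If they do, they accept one of length less than $2^m$, for a polynomially bounded $m$.

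Attach a tag in $\{1,\dots,m\}$ to each letter, which the given automata ignore. Add a letter $\#$ that leads from accepting states to the initial state and is undefined elsewhere. For each $i\le m$, add a partial automaton with states $0,1$. In it, smaller tags preserve the state, tag $i$ is allowed only from $0$ to $1$, and larger tags and $\#$ lead to $0$.

Suppose that all these automata can read one infinite word, from arbitrary states. If $\#$ occurred finitely often, the automaton of the largest tag occurring infinitely often would block. So $\#$ occurs infinitely often, and between two consecutive occurrences lies a commonly accepted word.

Conversely, take a commonly accepted word of length less than $2^m$. Tag its $\tau$-th letter with one plus the exponent of $2$ in $\tau$, append $\#$, and repeat forever. All the automata can read the result.

Now number the letters $1,2,\dots$ and give all states colour $3$. Replace each transition on letter number $a$ by a path with $2a$ new vertices coloured $1,2,\dots,1,2$. After its first $3$, a colour sequence encodes a unique word.

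Finally, repeatedly delete vertices without incoming arcs. This removes only finite prefixes of infinite walks. If a digraph becomes empty, the answer is negative, and we output a fixed negative instance. ∎

**Theorem 9** *$\mathcal{LP}_2$-RECOGNITION is PSPACE-hard for unions of three pairwise disjoint polytopes. It is PSPACE-complete for unions of three polytopes forming a skew family.*

**Proof:** A face is specified by its tight inequalities, and arcs of the face digraph can be tested by linear programming. A cycle can therefore be guessed in polynomial space. Proposition 4 and Savitch's theorem give membership for skew families.

For hardness, first take a single tricoloured digraph, with a coordinate $x_a$ and a unit vector $e_a$ for each arc $a$. For a vertex $p$, let $I_p$ and $O_p$ be its sets of incoming and outgoing arcs. Let $\iota_p(x)$ and $o_p(x)$ be the sums of the coordinates in these sets. Consider the inequalities

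$$x_a+\iota_p-o_p\ge0\quad(a\in I_p),\qquad(|O_p|+1)x_a+\iota_p\ge0\quad(a\in O_p). \tag{4}$$

Summing each group gives

$$(1+|I_p|)\,\iota_p\ge|I_p|\,o_p,\qquad(|O_p|+1)\,o_p\ge-|O_p|\,\iota_p.$$

Hence $\iota_p\ge0$. If $\iota_p=0$, then $o_p=0$, and (4) forces all coordinates at $p$ to vanish. If $\iota_p>0$, then $\iota_p+o_p>0$.

For a colour $c$, define $\Delta_c$ by $\sum_ax_a=1$, by (4) for all $p$ of colour $c$, and by $x_a=0$ for arcs with no end of colour $c$. Vertices of one colour have disjoint sets of arcs, so the preceding remarks show that $\Delta_c$ is a polytope. For nonempty $Z\subset\Delta_c$, let $\operatorname{supp}Z$ be the nonempty set of vertices $p$ of colour $c$ such that $\iota_p>0$ somewhere on $Z$. The smallest face containing $Z$ has the same support. We use two facts.

(a) *The points with support $\{p\}$ form a face $\sigma_p$. Its affine hull contains $e_a$ for every arc $a$ at $p$, and its relative interior contains $e_a$ for $a\in I_p$.* Indeed, for $a\in I_p$, the point $e_a$ satisfies the inequalities (4) at $p$ strictly.

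(b) *If $Z\subset\Delta_c$ and $Z'\subset\Delta_{c'}\cap\operatorname{aff}Z$ with $c'\ne c$, every $p'\in\operatorname{supp}Z'$ has a predecessor in $\operatorname{supp}Z$.* Indeed, some arc entering $p'$ has a nonzero coordinate somewhere on $Z'$, hence somewhere on $Z$. Its tail is then in $\operatorname{supp}Z$.

Given the list of Lemma 8, let $P_c$ be the Cartesian product of the polytopes $\Delta_c$ of all its digraphs. Then $P_1,P_2,P_3$ have descriptions of polynomial size.

Suppose that a flat $E$ is carried by both $P_c$ and $P_{c'}$. Projecting $E\cap P_c$ and $E\cap P_{c'}$ on one factor gives sets $Z,Z'$ with the same affine hull. By (b), we can walk backwards forever between their supports. This yields a cycle with only two colours, which is impossible. So the family is skew.

Faces of a product are products of faces, and cross arcs are computed factor by factor. Suppose that the face digraph has a cycle. Go round it forever, and let $G_0,G_1,\dots$ be the tails of its cross arcs. By (b), in each factor every vertex of $\operatorname{supp}G_{\tau+1}$ has a predecessor in $\operatorname{supp}G_\tau$. By König's lemma, each digraph has an infinite walk with the colours of $G_0,G_1,\dots$

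Conversely, take infinite walks with common colours. Let $S_\tau$ be the product of the faces $\sigma_p$ of their $\tau$-th vertices. By (a), $\operatorname{aff}S_\tau$ meets the relative interior of $S_{\tau+1}$. So every face containing $S_\tau$ has a cross arc to a face containing $S_{\tau+1}$. The face digraph has an infinite walk, hence a cycle.

By Proposition 4, $P_1\cup P_2\cup P_3\in\mathcal{LP}_2$ exactly when the instance of Lemma 8 is negative. Since PSPACE is closed under complement, the theorem follows. ∎

### 4.3 Two polytopes and prescribed hidden units

**Theorem 10** *$\overline{\mathcal{LP}}_2$-RECOGNITION is co-NP-complete for unions of two disjoint full-dimensional polytopes, with a basis consisting of the closed half-spaces used to describe them.*

**Proof:** Membership in co-NP is Lemma 2 of [May96]. For hardness, take a graph with vertex set $X$ and an integer $k\ge2$, and ask for an independent set of size $k+1$.

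Add a set $R=\{r_1,\dots,r_k\}$ of new elements and put $I=X\cup R$. The *forbidden* sets are the edges, the triples with one element in $R$ and two in $X$, and the sets $R\cup\{i\}$ with $i\in X$. A set is *free* if it contains no forbidden set. The free sets with more than $k$ elements are exactly the independent sets of those sizes.

The *special* sets are $R$ and the sets $(R\setminus\{r\})\cup\{i\}$ with $r\in R$, $i\in X$. They are free and have size $k$. Let $m$ be their number, let $\delta=1/(k+2)$, and put

$$d_A(x)=\sum_{i\in A}(1-x_i)+\sum_{i\notin A}x_i.$$

Let $W\subset\mathbb R^I\times\mathbb R$ be defined by $0\le x_i\le1$, by $\delta/4\le z\le|I|+1$, and by $\sum_{i\in B}x_i\le|B|-1$ for all forbidden $B$. Take $V=P\cup P'$, where

$$P=W\cap\{z\ge\delta\}\cap\bigcap_{i\in I}\{x_i\le1-\delta\},\qquad P'=W\cap\{z\le\delta/2\}\cap\bigcap_{A\text{ special}}\{d_A(x)\ge z\}.$$

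These polytopes are disjoint, and both have interior points with all $x_i$ small.

(i) Suppose that there is no independent set of size $k+1$. On $W$ the set $\{i\mid x_i>1-\delta\}$ is free, because $|B|\delta<1$ for forbidden $B$. Its size $\nu$ is thus at most $k$. Let $\kappa\le m$ count the special sets with $d_A(x)<z$. If $z\le\delta/2$ and $\kappa>0$, then $\nu=k$. Hence

$$(m+1)[z\ge\delta]+\big((m+1)k+1\big)[z\le\delta/2]-(m+1)\nu-\kappa-\tfrac12$$

has the required sign on $W$. Large penalties for the inequalities of $W$ complete a solution that uses only the basis.

(ii) Suppose that $S_0=\{i_0,\dots,i_k\}$ is independent and that a solution exists. Write the solution as a constant minus the total weight of the violated inequalities. Let $w_i$ be the weight of $x_i\le1-\delta$ and $u_A$ that of $d_A\ge z$, and put $w(S)=\sum_{i\in S}w_i$.

For free $S$ and special $A$, compare $((1-3\delta/4)\mathbf 1_S,\delta/2)\in P'$ with $(\mathbf 1_A,\delta/2)\in W\setminus V$. This gives

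$$w(S)<w(A)+u_A. \tag{5}$$

In particular $u_A>0$. Comparing $(0,|I|+1)\in P$ with $(\mathbf 1_{\{i_0\}},\delta)\in W\setminus V$ gives $\sum_Au_A<w_{i_0}$.

Put $A_l=(R\setminus\{r_l\})\cup\{i_l\}$. Add (5) for the pairs $(S_0,R)$ and $(R,A_l)$, $1\le l\le k$. The result is $w_{i_0}<u_R+\sum_lu_{A_l}\le\sum_Au_A$, a contradiction. ∎

These instances have a monotonic DNF and no two complementary half-spaces. This settles the first open question in Section 6 of [May96]. Their complements have DNFs with quadratically many terms, so the problem also remains co-NP-complete when DNFs for both $V$ and its complement are supplied. The extra hypothesis in Proposition 7 of [May96], that both DNFs vanish on Boolean vectors realized by no point, therefore cannot be dropped unless P = NP.

## 5 Tractable cases

A single polyhedron is a positive instance of both problems, so the number two in Theorem 10 is optimal. Within skew families, the number three in Theorem 9 is optimal too, unless P = PSPACE.

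**Proposition 11** *For a skew pair of polytopes $P_1,P_2$, membership of $P_1\cup P_2$ in $\mathcal{LP}_2$ can be decided in polynomial time.*

**Proof:** Each face has at most one cross arc, and the resulting partial map preserves inclusion. Iterate it from $G_0=P_1$ by linear programming. Then $G_0\supset G_2\supset G_4\supset\cdots$, so within $2n+2$ steps the sequence either stops or repeats. A repetition gives a cycle.

Conversely, follow any cycle forever from a face of $P_1$. By induction, the face reached after $\tau$ cross arcs lies in $G_\tau$, so the sequence never stops. Proposition 4 concludes. ∎

Theorem 4 of [May96] also concerns two classes of iterated differences of polyhedra. We prove nothing new about them. Propositions 6 and 8 of that paper state polynomial bounds for them that cover a fixed number of terms and a fixed dimension.

## 6 Open questions

The regions in Theorems 7 and 9 differ from trivial regions by sets of measure zero. Do the same lower bounds hold for classification almost everywhere? In particular, is the problem hard for a bounded number of full-dimensional polytopes? We also do not know the complexity for two polytopes that are not skew.

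The exponent in Theorem 7 relies on the locality of tape heads. Whether it holds for random access machines is left open, as is the exact exponent of the problem in each dimension.

## References

[AIK84] A. Adachi, S. Iwata, and T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM*, 31:361–376, 1984.

[BKP96] G. Brightwell, C. Kenyon, and H. Paugam-Moisy. Multilayer neural networks: one or two hidden layers? *Advances in Neural Information Processing Systems 9*, 148–154, 1996.

[BM26] A. R. Balasubramanian and R. Majumdar. Pushdown reachability requires $N^2$ time on multitape Turing machines. arXiv:2611.27814, 2026.

[CKS81] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *J. ACM*, 28:114–133, 1981.

[Gib96] G. J. Gibson. Exact classification with two-layer neural nets. *J. Computer and System Sciences*, 52, 1996.

[Gro96] H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.

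[HS66] F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. *J. ACM*, 13:533–546, 1966.

[Koz77] D. Kozen. Lower bounds for natural proof systems. *Proc. 18th FOCS*, 254–266, 1977.

[May96] E. N. Mayoraz. On the complexity of the class of regions computable by a two-layered perceptron. IDIAP-RR 96-03, 1996.

[May98] E. N. Mayoraz. On the complexity of recognizing regions computable by two-layered perceptrons. IDIAP-RR 98-03, 1998; also in *Annals of Mathematics and Artificial Intelligence*.

[PF79] N. Pippenger and M. J. Fischer. Relations among complexity measures. *J. ACM*, 26:361–381, 1979.

[Rub99] B. Rubin. Inversion and characterization of the hemispherical transform. *J. d'Analyse Mathématique*, 77:105–128, 1999.

[SGM98] C. Z. W. Hassell Sweatman, G. J. Gibson, and B. Mulgrew. Exact classification with two-layer neural nets in $n$ dimensions. *Discrete Applied Mathematics*, 81, 1998.

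[ZAW92] P. J. Zwietering, E. H. L. Aarts, and J. Wessels. Exact classification with two-layered perceptrons. *International Journal of Neural Systems*, 3(2):143–156, 1992.
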